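\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\EA}{\mathbb E_A}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{A short proof, and a correction, of the null limit theorem\\
for the doubly robust test of a continuous treatment effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doss, Weng, Wang, Moscovice and Chantarat proposed a doubly robust test of the
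hypothesis that a dose response curve is flat. Their main theorem gives a
normal approximation to its null distribution, and its proof uses V-processes
of orders two and three. We give a short proof that conditions on the
treatments and treats the statistic as a single quadratic form. It uses no
U- or V-process theory and cites no central limit theorem for smoothing
statistics. The theorem as originally stated is false, however, as we show by
counterexample. Under the original hypotheses we prove the normal limit up to
two explicit terms. The original conclusion follows if the outcome has a moment
of order $20/9$ and either the nuisance classes have a finite entropy integral
of order $9$ or the product of the nuisance rates is $o(n^{-1/2})$. We show
that each of these three thresholds is sharp.
\end{abstract}

\section{Introduction}

We consider testing, from observational data, whether the mean potential
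outcome is the same at every level of a continuous treatment. \citet{Doss}
proposed to smooth the doubly robust pseudo-outcomes of \citet{Kennedy} by local
linear regression, and to reject when the scaled squared $L_2$ distance $T_n$
between this fit and a constant fit is large. The propensity score and the
outcome regression may be estimated from the sample used for the test. The main
result of that paper, its Theorem~3.1, states that under the null hypothesis
$T_n$ is approximately $N(b_{0h},V)$, where $h$ is the bandwidth and $b_{0h}$
has order $h^{-1/2}$.\footnote{All statements about \citet{Doss}, including
numbering, refer to arXiv:2202.03369. We have not compared it with the journal
text.}

Because $b_{0h}$ diverges, a perturbation of the fit can have a negligible
square and still have a large inner product with the noise. Controlling these
inner products is the main difficulty. The original argument is spread over
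seven appendices. It uses the U-process inequalities of \citet{NP} and
\citet{AG}, and it takes the limit law of the leading term from \citet{Alcala}.

In this paper we give a much shorter argument, which includes a proof of that
limit law. Given the treatments, $T_n$ is a quadratic form in the
pseudo-outcomes with a fixed matrix. The remainder terms are then controlled by
elementary bounds on this matrix and one maximal inequality for sums of
independent variables.

We do not prove the theorem exactly as it was stated, because that statement is
false. We prove the following instead.
\begin{enumerate}
\item Under the original hypotheses, and with a weaker entropy condition,
$T_n-B_n-R_n$ converges to $N(0,V)$. Here $B_n$ is a sample average with mean
$b_{0h}$, and $R_n$ is the inner product of the noise with the second order
bias of the pseudo-outcomes (Theorem~\ref{thm:main}).
\item The original conclusion, for the same statistic and with the same
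constants, holds under a moment condition and any one of four conditions on the
nuisance estimators (Theorem~\ref{thm:corrected}). Each of the four allows one
nuisance model to be misspecified.
\item Under the original hypotheses alone, either of $B_n-b_{0h}$ and $R_n$ can
diverge. The examples show that our thresholds are sharp
(Theorem~\ref{thm:sharp}).
\end{enumerate}
We do not study the power or bootstrap theorems of \citet{Doss}.

The next two subsections discuss related work and the sources of our tools.
Section~\ref{sec:setup} gives the notation, the statistic and the assumptions.
Section~\ref{sec:main} states the results and outlines the main proof. Complete
proofs are in the appendices.

\subsection{Literature on smoothing-based tests}

Statistics of this type go back to \citet{HM}, and \citet{Alcala} treat local
polynomial fits. It is standard to study them as quadratic forms, through
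spectral and Frobenius norms; see \citet{deJong} and \citet{GL}. The latter
paper also bounds a cross term by a maximal inequality, for a finite
dimensional parameter. Our treatment of the leading term is Lindeberg's
replacement method, following the invariance principle for multilinear forms of
\citet{Rotar}. Decoupling by a random subset of the indices is a device of
\citet{BT}; see \citet[Section~6.1]{Vershynin}. Our maximal inequality is the
usual combination of symmetrization and chaining \citep{Pollard,vdVW}.

\subsection{Literature on continuous treatment effects}

The pseudo-outcome and the product formula for its bias are due to
\citet{Kennedy}. The division of its error into a bias, a centered fluctuation
and an error from averaging over the confounders is that of \citet{Doss}. The
closest later work we know of is \citet{Ham}, who derive null limits for a
cross-fitted, bias-corrected test in a proximal model. That is a different
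statistic, and we know of no other proof for $T_n$ itself.

Bias caused by reusing the sample is a familiar reason for cross-fitting
\citep{NR}. Without cross-fitting, \citet{TW} link the complexity of the
nuisance classes to the bandwidth in order to obtain confidence bands, and
\citet{SD} use a localized complexity condition for a test with a fixed
reproducing kernel. Our bound on $R_n$ plays the same role for $T_n$.

\section{Setup and method}\label{sec:setup}

\subsection{Notation and data}

The observations $Z_i=(L_i,A_i,Y_i)$, $1\le i\le n$, are independent with law
$P$ and empirical measure $\PP_n$. The confounder $L\in\mc L$ has law $P_L$.
The treatment $A\in\mc A\subset\RR$ has density $\varpi_0(a)$ and conditional
density $\pi_0(a|l)$, and $\mu_0(l,a)=\EE(Y\mid L=l,A=a)$. With $Y^a$ the
potential outcome, put $\theta_0(a)=\EE Y^a$. The null hypothesis $H_0$ is that
$\theta_0$ is constant.

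We write $\EA$ for expectation given $A_1,\dots,A_n$, and $|x|$ for the
Euclidean norm. For functions on $\mc L\times\mc A$, $\|\cdot\|_Q$ is the
$L_2(Q)$ norm, and $\|\cdot\|_a$ is the case $Q=P_L\otimes\delta_a$. Constants
$C$, and those implied by $\lesssim$ and $O(\cdot)$, are nonrandom and do not
depend on $n$, on indices or on $a$. Like \citet{Doss}, we take the suprema
that occur to be measurable.

\subsection{The test statistic}

For $\eta=(\pi,\mu)$ and $z=(l,a,y)$ define
\[
k_\eta(z,l')=\frac{y-\mu(l,a)}{\pi(a|l)}\,\pi(a|l')+\mu(l',a),
\qquad
\xi_\eta(z)=\int k_\eta(z,l')\,dP_L(l').
\]
Given an estimator $\wh\eta=(\wh\pi,\wh\mu)$, the pseudo-outcomes are
$\wh\xi_i=n^{-1}\sum_jk_{\wh\eta}(Z_i,L_j)$. Their local linear fit is
$\wh\theta_h(a)=\sum_iW_i(a)\wh\xi_i$, where, with $u_i=(A_i-a)/h$,
\[
W_i(a)=\frac{K(u_i)}{nh}\,(1,0)\wh D_a^{-1}(1,u_i)^T,
\qquad
\wh D_a=\frac1{nh}\sum_iK(u_i)(1,u_i)^T(1,u_i).
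\]
For a weight function $w$, the statistic is
\[
T_n=n\sqrt h\int_{\mc A}\Big(\wh\theta_h(a)-\frac1n\sum_i\wh\xi_i\Big)^2w(a)\,da .
\]
Put $\ell_i(a)=W_i(a)-1/n$. Then
\begin{equation}\label{eq:M}
T_n=\wh\xi^{\,T}M\wh\xi,
\qquad
M_{ij}=n\sqrt h\int_{\mc A}\ell_i(a)\ell_j(a)w(a)\,da .
\end{equation}
The symmetric matrix $M$ depends only on the treatments. It annihilates
constant vectors, since $\sum_iW_i(a)=1$. We set $M=0$ if some $\wh D_a$ is
singular.

\subsection{Assumptions}

For a uniformly bounded class $\mc F$, with $N$ the covering number, let
\[
J_m(\delta,\mc F)=\int_0^\delta\sup_Q\{1+\log N(t,\mc F,L_2(Q))\}^{m/2}\,dt ,
\]
where $Q$ ranges over all probability measures. \citet{Doss} scale the radius
by the norm of an envelope. Since the envelope is bounded, our integral is
finite whenever theirs is. We keep their labels for the assumptions.

\medskip\noindent\textbf{Assumption I.}
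$Y=Y^A$, $\ \EE(Y^a\mid L,A)=\EE(Y^a\mid L)$, and $\pi_0$ is bounded away from
zero.

\medskip\noindent\textbf{Assumption D.}
$\mc A$ is a compact interval, $\varpi_0$ and $w$ are Lipschitz on $\mc A$, and
$\pi_0$, $\mu_0$ and $\operatorname{Var}(Y\mid L,A)$ are bounded.

\medskip\noindent\textbf{Assumption E(A).}
\begin{enumerate}
\item The bandwidth sequence satisfies $h\asymp n^{-1/5}$.
\item $\|\wh\pi-\bar\pi\|_\infty+\|\wh\mu-\bar\mu\|_\infty=o_p(\sqrt h)$ for a
fixed $\bar\eta=(\bar\pi,\bar\mu)$ with $\bar\pi=\pi_0$ or $\bar\mu=\mu_0$.
\item $K$ is a continuous symmetric density supported on $[-1,1]$. The $L_2(Q)$
covering numbers of $\{K((\cdot-a)/h):a\in\RR,\,h>0\}$ at radius $t\le1$ are at
most $(C/t)^v$ for some $v$, uniformly in $Q$.
\item $\sup_a\|\wh\pi-\pi_0\|_a=O_p(r_n)$ and
$\sup_a\|\wh\mu-\mu_0\|_a=O_p(s_n)$, where
$r_ns_n=o((n\sqrt h)^{-1/2})=o(n^{-9/20})$.
\end{enumerate}

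\noindent\textbf{Assumption E(B)$_m$.}
$\wh\eta$ and $\bar\eta$ lie in $\mc F_\pi\times\mc F_\mu$, where both classes
are uniformly bounded and have $J_m(1,\cdot)<\infty$, and $1/\wh\pi$ is
uniformly bounded.

\medskip
After shrinking $\mc F_\pi$, we may assume that $1/\pi$ is bounded uniformly
over it. We may also take $r_n,s_n\in(0,1]$. Write
$J_\pi=J_1(\cdot,\mc F_\pi)$ and $J_\mu=J_1(\cdot,\mc F_\mu)$. These functions
are concave, and under E(B)$_m$ H\"older's inequality gives
\begin{equation}\label{eq:holder}
J_\pi(\delta)+J_\mu(\delta)=o(\delta^{1-1/m})\qquad(\delta\to0).
\end{equation}

\begin{remark}\label{rem:assumptions}
Theorem~3.1 of \citet{Doss} assumes I, D, E(A) and E(B)$_3$. It also assumes
that $\varpi_0,\theta_0\in C^2$ and $w\in C^1$, that the conditional variance
is positive, and that several functions are continuous in $a$. We do not use
these further conditions. The support is described there only as compact, and
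we read it as an interval; a finite union of intervals needs no change in our
proofs. Some such reading is needed. For a general compact set, $[a-h,a+h]$ can
be empty of data for a set of $a$ of positive measure, and then the local
linear fit is undefined.
\end{remark}

\section{Main results}\label{sec:main}

Define the noise, its conditional variance, and the bias function by
\[
\eps_i=\xi_{\bar\eta}(Z_i)-\theta_0(A_i),\quad
\sigma^2(a)=\EE(\eps_1^2\mid A_1=a),\quad
\psi_\eta(a)=\EE\{\xi_\eta(Z)\mid A=a\}-\theta_0(a).
\]
Double robustness is the statement $\psi_{\bar\eta}=0$. Expanding $\sigma^2$
gives formula (3.2) of \citet{Doss}. With $K^{(j)}$ the $j$-fold convolution of
$K$, let
\[
b_{0h}=\frac{K^{(2)}(0)}{\sqrt h}\int_{\mc A}\frac{\sigma^2w}{\varpi_0}\,da,
\qquad
V=2K^{(4)}(0)\int_{\mc A}\Big(\frac{\sigma^2w}{\varpi_0}\Big)^2da .
\]
The original conclusion is that the Dudley distance between the law of $T_n$
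and $N(b_{0h},V)$ tends to zero. This distance is translation invariant and
metrizes weak convergence, so the conclusion is equivalent to
\begin{equation}\label{eq:claim}
T_n-b_{0h}\to_d N(0,V).
\end{equation}
Let $q=w/\varpi_0^2$, and define
\[
B_n=\frac{K^{(2)}(0)}{n\sqrt h}\sum_iq(A_i)\eps_i^2,
\qquad
R_n=2\sum_{i,j}\eps_iM_{ij}\psi_{\wh\eta}(A_j).
\]
Note that $\EE B_n=b_{0h}$. Our first theorem says what the original
hypotheses do imply.

\begin{theorem}\label{thm:main}
Let Assumptions I, D, E(A) and E(B)$_2$ hold. Then under $H_0$,
\begin{equation}\label{eq:main}
T_n-B_n-R_n\to_dN(0,V),
\end{equation}
and
\begin{equation}\label{eq:R}
R_n=O_p\Big(\min\Big\{\sqrt n\,r_ns_n,\
\sqrt{nh}\,\big[s_nJ_\pi(r_n)+r_nJ_\mu(s_n)\big]\Big\}\Big).
\end{equation}
\end{theorem}

\noindent\emph{Proof outline for Theorem~\ref{thm:main}.}
Up to a constant vector, $\wh\xi=\eps+f+e+\psi$. Here $f$ is the centered
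effect of estimating $\eta$, $e$ is the effect of replacing $P_L$ by its
empirical version, and $\psi$ is the bias. We take one step for each term.

In Step~1, the diagonal part of $\eps^TM\eps$ gives $B_n$, and the rest is
compared with a Gaussian quadratic form whose eigenvalues are small. In Step~2
we use that $\eps^TMf$ is linear in $f$, so that splitting the indices turns it
into an ordinary weighted empirical process. In Step~3 we use that $\eps^TMe$
is a bounded linear function of the kernel $k_\eta$, so that it is enough to
treat kernels of the form $u(z)v(l')$. These two observations replace all of
the V-process theory. Step~4 bounds $R_n=2\eps^TM\psi$. The details are in
Appendix~\ref{app:main}.\hfill$\square$

\medskip
Next we state the corrected form of the original theorem.

\begin{theorem}\label{thm:corrected}
Let the assumptions of Theorem~\ref{thm:main} hold, and let
$\EE|Y|^{20/9}<\infty$. Then \eqref{eq:claim} holds under $H_0$ in each of the
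following cases:
\begin{enumerate}
\item[(a)] Assumption E(B)$_9$ holds;
\item[(b)] $r_ns_n=o(n^{-1/2})$;
\item[(c)] $s_n=n^{-1/2}$ and $\mc F_\mu$ has polynomial uniform covering
numbers, or the same is true of $r_n$ and $\mc F_\pi$;
\item[(d)] $\wh\eta$ is independent of $Z_1,\dots,Z_n$.
\end{enumerate}
\end{theorem}

Cases (a) and (d) retain the whole range of rates in E(A).4. Cases (b) and (c)
cover the two situations that \citet{Doss} use to motivate that assumption:
two nonparametric estimators with rates near $n^{-2/5}$, and one correct
parametric model paired with a misspecified one.

Finally, we show that the added conditions cannot be dropped.

\begin{theorem}\label{thm:sharp}
For each item below there is an example that satisfies $H_0$ and all the
hypotheses of Theorem~3.1 of \citet{Doss}, and has the stated properties.
\begin{enumerate}
\item[(i)] Given $m\in[3,9)$: $Y$ is bounded, E(B)$_m$ holds, and
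$T_n-b_{0h}\to_p+\infty$.
\item[(ii)] $Y$ is bounded, $r_ns_n=n^{-1/2}$, and \eqref{eq:claim} fails.
\item[(iii)] Given $\nu\in[2,20/9)$: $\EE|Y|^\nu<\infty$,
$\wh\eta=(\pi_0,\mu_0)$, and $|T_n-b_{0h}|\to_p\infty$.
\end{enumerate}
\end{theorem}

In (i), the test with normal critical values rejects a true null with
probability tending to one. The estimator there is built to align its bias with
the noise. It shows that the hypotheses are insufficient, and makes no claim
about any particular learner used in practice.

\begin{remark}
The examples correspond to two places in the original proof. Its Lemma~E.4,
which treats the counterpart of $R_n$, bounds the covering number of a class
with envelope $\delta_n$ at radius of order $t\delta_n$ by that of a fixed
class at radius of order $t$. The argument given there compares the two only at
radii of the same order. Its Step~1 invokes the limit theorem of \citet{Alcala}
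with no moment of the noise beyond the second.
\end{remark}

\appendix

\section{An empirical process lemma and a local linear lemma}

\begin{lemma}\label{lem:max}
Let $\mc H\subset\mc F_\pi\times\mc F_\mu$ and $\kappa_1,\kappa_2,\delta>0$,
and let $X_1,\dots,X_n$ be independent. Suppose that $X_i$ determines numbers
$g_i(\eta)$ and $G_i$, and a probability measure $Q_i$, such that for all
$\eta,\eta'\in\mc H$,
\[
|g_i(\eta)|\le\delta G_i,\qquad
|g_i(\eta)-g_i(\eta')|\le
G_i\big(\kappa_1\|\pi-\pi'\|_{Q_i}+\kappa_2\|\mu-\mu'\|_{Q_i}\big).
\]
If $\EE G_i^2<\infty$ for all $i$, then
\[
\EE\sup_{\eta\in\mc H}\Big|\sum_i\{g_i(\eta)-\EE g_i(\eta)\}\Big|^2
\lesssim\{\kappa_1J_\pi(\delta/\kappa_1)+\kappa_2J_\mu(\delta/\kappa_2)\}^2
\sum_i\EE G_i^2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta_i$ be independent uniform signs. By symmetrization
\citep[Lemma~2.3.6]{vdVW}, the left side is at most
$4\EE\sup_\eta|\sum_i\zeta_ig_i(\eta)|^2$. Dudley's inequality
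\citep[Section~3]{Pollard} states that if $|x|\le D$ on $S\subset\RR^n$, then
\[
\Big(\EE\sup_{x\in S}\Big|\sum_i\zeta_ix_i\Big|^2\Big)^{1/2}
\lesssim\int_0^D\sqrt{1+\log N(t,S,|\cdot|)}\,dt .
\]
Fix the $X_i$, and let $S=\{g(\eta):\eta\in\mc H\}$, $\Gamma^2=\sum_iG_i^2$ and
$Q=\Gamma^{-2}\sum_iG_i^2Q_i$; the case $\Gamma=0$ is trivial. We may take
$D=\delta\Gamma$. By Minkowski's inequality,
$|g(\eta)-g(\eta')|\le\Gamma(\kappa_1\|\pi-\pi'\|_Q+\kappa_2\|\mu-\mu'\|_Q)$.
Hence
\[
N(4\Gamma t,S,|\cdot|)\le
N(t/\kappa_1,\mc F_\pi,L_2(Q))\,N(t/\kappa_2,\mc F_\mu,L_2(Q)),
\]
and the integral is at most
$4\Gamma\{\kappa_1J_\pi(\delta/\kappa_1)+\kappa_2J_\mu(\delta/\kappa_2)\}$.
Now square and take expectations.
\end{proof}

Call the index $i$ \emph{interior} if $[A_i-2h,A_i+2h]\subset\mc A$.

\begin{lemma}\label{lem:M}
There are events $\Omega_n$, determined by the treatments and with probability
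tending to one, on which every interval $I$ contains
$n\{P(A\in I)+O(h^2)\}$ of the $A_i$,
\begin{equation}\label{eq:rows}
\sum_i\ell_i(a)^2\lesssim\frac1{nh},\quad
|M_{ij}|\lesssim\frac1{n\sqrt h},\quad
\sum_j|M_{ij}|\lesssim\sqrt h,\quad
\sum_jM_{ij}^2\lesssim\frac1n,
\end{equation}
and, for interior $i$ and all $j$,
\begin{equation}\label{eq:entries}
n\sqrt h\,M_{ij}=q(A_i)K^{(2)}\Big(\frac{A_i-A_j}h\Big)+O(h).
\end{equation}
\end{lemma}

\begin{proof}
Consider the indicators of intervals together with the functions
$x\mapsto u^jK(u)$, where $u=(x-a)/h$ and $j=0,1,2$. This class is bounded and
has polynomial uniform covering numbers. Indeed, E(A).3 handles $K(u)$, the
factor $u$ may be truncated to $[-1,1]$, and truncated affine functions form a
VC class. So the supremum of $|\PP_n-P|$ over the class is
$O_p(n^{-1/2})=o_p(h^2)$ \citep[Theorem~2.14.1]{vdVW}. For large $n$, let
$\Omega_n$ be the event that it is at most $h^2$.

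On $\Omega_n$ the claim about intervals holds, and
\[
\wh D_a=\int_{\{u:\,a+hu\in\mc A\}}K(u)(1,u)^T(1,u)\,\varpi_0(a+hu)\,du+O(h).
\]
The domain contains $[0,1]$ or $[-1,0]$, and $\varpi_0$ is bounded below, so
$\wh D_a^{-1}=O(1)$. Thus $|W_i(a)|\lesssim(nh)^{-1}\one\{|A_i-a|\le h\}$ and
$\int|W_i|\lesssim1/n$. It follows that
\[
n\sqrt h\,M_{ij}=n^2h\int_{\mc A}W_iW_jw\,da+O(h)
=O\big(\one\{|A_i-A_j|\le2h\}+h\big).
\]
An interval of length $4h$ contains $O(nh)$ treatments, which gives
\eqref{eq:rows}. If $i$ is interior and $|a-A_i|\le h$, then
$\wh D_a=\varpi_0(a)\operatorname{diag}(1,\int u^2K)+O(h)$. For such $a$ and
every $j$ we get $nhW_j(a)=K(u_j)\{1/\varpi_0(a)+O(h)\}$. Substituting this in
the last integral, and using that $q$ is Lipschitz, gives \eqref{eq:entries}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:corrected}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
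We may set $\ell_i=0$ and $M=0$ off $\Omega_n$, so that \eqref{eq:rows} always
holds. Let $\|x\|_*^2=n\sqrt h\int_{\mc A}(\sum_i\ell_i(a)x_i)^2da$, which is
the form \eqref{eq:M} with $w=1$. The operator norm of a symmetric matrix is at
most its largest absolute row sum. So Cauchy--Schwarz and \eqref{eq:rows} give
\begin{equation}\label{eq:op}
|x^TMy|\lesssim\|x\|_*\|y\|_*,\qquad
\|x\|_*^2\lesssim\sqrt h\,|x|^2,\qquad |Mx|\lesssim\sqrt h\,|x| .
\end{equation}
If, given the treatments, the entries of $x$ are independent and centered with
bounded variances, then \eqref{eq:rows} also gives
\begin{equation}\label{eq:noise}
\EA|Mx|^2\lesssim1,\qquad \EA\|x\|_*^2\lesssim h^{-1/2}.
\end{equation}

We need two facts about the pseudo-outcome. First, since $\pi$, $1/\pi$ and
$\mu$ are bounded, $|k_\eta(z,l')|\lesssim1+|y|$ and
\begin{equation}\label{eq:lip}
|k_\eta-k_{\eta'}|(z,l')\lesssim(1+|y|)\big(\|\pi-\pi'\|_Q+\|\mu-\mu'\|_Q\big),
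\qquad Q=\tfrac12(\delta_l+\delta_{l'})\otimes\delta_a .
\end{equation}
By Jensen's inequality the same bounds hold for $\xi_\eta(z)$, with $P_L$ in
place of $\delta_{l'}$. Also $\EA Y_i^2\lesssim1$.

Second, $\theta_0(a)=\int\mu_0(l,a)\,dP_L(l)$ by Assumption~I, and the law of
$L$ given $A=a$ has density $\pi_0(a|l)/\varpi_0(a)$ with respect to $P_L$.
Therefore
\begin{equation}\label{eq:bias}
\psi_\eta(a)=\int(\mu_0-\mu)(l,a)\,\gamma_\pi(l,a)\,dP_L(l),\qquad
\gamma_\pi(l,a)=\frac{\pi_0(a|l)\int\pi(a|l')\,dP_L(l')}{\pi(a|l)\,\varpi_0(a)}-1 .
\end{equation}
Here $\gamma_{\pi_0}=0$, and
$\|\gamma_\pi-\gamma_{\pi'}\|_a\lesssim\|\pi-\pi'\|_a$ on
$\mc F_\pi\cup\{\pi_0\}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:product}
\begin{split}
|\psi_\eta(a)|&\lesssim\|\pi-\pi_0\|_a\|\mu-\mu_0\|_a,\\
|\psi_\eta(a)-\psi_{\eta'}(a)|&\lesssim
\|\mu-\mu_0\|_a\|\pi-\pi'\|_a+\|\pi'-\pi_0\|_a\|\mu-\mu'\|_a .
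\end{split}
\end{equation}
In particular $\psi_{\bar\eta}=0$, so \eqref{eq:noise} applies to $x=\eps$.

Let $f_\eta(z)=\xi_\eta(z)-\xi_{\bar\eta}(z)-\psi_\eta(a)$, which is centered
given $A$ for each fixed $\eta$. Define vectors by $f_i=f_{\wh\eta}(Z_i)$,
$e_i=\wh\xi_i-\xi_{\wh\eta}(Z_i)$ and $\psi_i=\psi_{\wh\eta}(A_i)$. Under $H_0$
the vector $\wh\xi-(\eps+f+e+\psi)$ is constant, so
\begin{equation}\label{eq:decomp}
T_n=\eps^TM\eps+R_n+2\eps^TMf+2\eps^TMe
+O\big(\|f\|_*^2+\|e\|_*^2+\|\psi\|_*^2\big).
\end{equation}
By E(A).2 there are positive numbers $\rho=\rho_n=o(\sqrt h)$ such that, with
probability tending to one, $\wh\eta$ lies in
\[
\mc H=\{\eta\in\mc F_\pi\times\mc F_\mu:
\|\pi-\bar\pi\|_\infty+\|\mu-\bar\mu\|_\infty\le\rho\}.
\]
Put $\omega=J_\pi(\rho)+J_\mu(\rho)$. By \eqref{eq:holder} with $m=2$, we have
$\omega^2=o(\sqrt h)$.

\bigskip\noindent\textbf{Step 1 ($\eps$).}
We show that $\eps^TM\eps-B_n\to_dN(0,V)$. On $\Omega_n$ only $O(nh)$ indices
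are not interior, so Lemma~\ref{lem:M} gives
$\EA|\sum_iM_{ii}\eps_i^2-B_n|\lesssim\sqrt h$ there. It remains to treat
$\Lambda(\eps)$, where $\Lambda(x)=\sum_{i\ne j}M_{ij}x_ix_j$. By the same
lemma, on $\Omega_n$,
\[
\EA\Lambda(\eps)^2
=\frac2{n^2h}\sum_{i\ne j}(q^2\sigma^2)(A_i)\,\sigma^2(A_j)\,
K^{(2)}\Big(\frac{A_i-A_j}h\Big)^2+O(h).
\]
Changing one $A_i$ changes the first term on the right by $O(1/(nh))$, so its
variance is $O(1/(nh^2))=o(1)$ by the Efron--Stein inequality. With functions
extended by zero outside $\mc A$, its mean is
\[
2(1-n^{-1})\iint K^{(2)}(u)^2\,(q^2\sigma^2\varpi_0)(a)\,
(\sigma^2\varpi_0)(a+hu)\,da\,du .
\]
This tends to $V$, because translation is continuous in $L_1$ and
$\int(K^{(2)})^2=K^{(4)}(0)$. Thus $\EA\Lambda(\eps)^2\to_pV$.

Let $t=\log n$, and let $\eps_i'$ be $\eps_i\one\{|\eps_i|\le t\}$ minus its
mean given $A_i$. We have
$\Lambda(\eps)-\Lambda(\eps')=\sum_{i\ne j}M_{ij}(\eps_i-\eps_i')(\eps_j+\eps_j')$,
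and terms with different sets $\{i,j\}$ are orthogonal. Hence
\[
\EA\{\Lambda(\eps)-\Lambda(\eps')\}^2
\lesssim\frac1n\sum_i\EA\big(\eps_i^2\one\{|\eps_i|>t\}\big)=o_p(1).
\]
So it suffices to treat $\Lambda(\eps')$, and $\EA\Lambda(\eps')^2\to_pV$.

Given the treatments, replace the $\eps_i'$ one at a time by independent
centered normal variables with the same variances. At the $i$th replacement the
form equals $x_iU+U'$, where $(U,U')$ is independent of $x_i$ and
$U=2\sum_{j\ne i}M_{ij}x_j$. By \eqref{eq:rows}, $\EA U^4\lesssim t^4/n^2$. The
first two moments of $x_i$ are unchanged. By Taylor's formula, the conditional
characteristic function at a fixed point $s$ therefore changes by
$O(t^3\EA|U|^3)=O(t^6n^{-3/2})$. The total change is $o(1)$.

The resulting Gaussian form has trace zero, so it is distributed as
$\sum_k\lambda_k(\chi_k-1)$ with independent $\chi^2_1$ variables $\chi_k$.
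The row sums in \eqref{eq:rows} give $\max_k|\lambda_k|\lesssim\sqrt h$, and
$2\sum_k\lambda_k^2=\EA\Lambda(\eps')^2$. Its log characteristic function is
thus $-s^2\{1+O(\sqrt h)\}\sum_k\lambda_k^2\to_p-s^2V/2$. Bounded convergence
removes the conditioning.

\bigskip\noindent\textbf{Step 2 ($f$).}
Condition on the treatments and fix numbers $c_j$. By \eqref{eq:lip},
Lemma~\ref{lem:max} applies to $g_j(\eta)=c_j(\xi_\eta-\xi_{\bar\eta})(Z_j)$,
with $G_j=C|c_j|(1+|Y_j|)$ and $(\kappa_1,\kappa_2,\delta)=(1,1,\rho)$. It gives
\begin{equation}\label{eq:weighted}
\EA\sup_{\eta\in\mc H}\Big|\sum_jc_jf_\eta(Z_j)\Big|^2
\lesssim\omega^2\sum_jc_j^2 .
\end{equation}
Taking $c_j=\ell_j(a)$ and integrating over $a$, we obtain
$\|f\|_*^2=O_p(\omega^2/\sqrt h)=o_p(1)$.

When $\wh\eta\in\mc H$, the diagonal part of $\eps^TMf$ is bounded by
$C\rho h^{-1/2}\PP_n(1+|Y|)^2=o_p(1)$. For the rest, let $I$ range over the
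subsets of $\{1,\dots,n\}$ and put $c_j^I=\sum_{i\in I}M_{ij}\eps_i$. For
$i\ne j$, a quarter of the subsets contain $i$ and omit $j$. So
\[
\sum_{i\ne j}\eps_iM_{ij}f_\eta(Z_j)
=\frac4{2^n}\sum_I\sum_{j\notin I}c_j^If_\eta(Z_j).
\]
For each $I$, condition also on $(Z_i)_{i\in I}$. This fixes the $c^I_j$ and
does not change the conditional law of $(Z_j)_{j\notin I}$, so
\eqref{eq:weighted} applies. By convexity and \eqref{eq:rows},
\[
\EA\sup_{\eta\in\mc H}\Big|\sum_{i\ne j}\eps_iM_{ij}f_\eta(Z_j)\Big|^2
\lesssim\omega^2\max_I\sum_j\EA(c_j^I)^2
\lesssim\omega^2\sum_{i,j}M_{ij}^2\lesssim\omega^2 .
\]
Hence $\eps^TMf=o_p(1)$.

\bigskip\noindent\textbf{Step 3 ($e$).}
For $k\in L_2(P\otimes P_L)$, with norm $\|k\|$, define the vector $\Delta(k)$
by
\[
\Delta_i(k)=\frac1n\sum_{j\ne i}\Big\{k(Z_i,L_j)-\int k(Z_i,l')\,dP_L(l')\Big\}.
\]
Given $Z_i$ the summands are independent and centered, so
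$\EE|\Delta(k)|^2\le\|k\|^2$. Likewise, apply Lemma~\ref{lem:max} given $Z_i$,
using \eqref{eq:lip} with $G_j=C(1+|Y_i|)/n$ and
$(\kappa_1,\kappa_2,\delta)=(1,1,\rho)$. Summing over $i$ gives
$\EE\sup_{\mc H}|\Delta(k_\eta-k_{\bar\eta})|^2\lesssim\omega^2$. Since
$|e_i-\Delta_i(k_{\wh\eta})|\lesssim(1+|Y_i|)/n$, we conclude that
$|e-\Delta(k_{\bar\eta})|=o_p(1)$. In particular $|e|=O_p(1)$, and
$\|e\|_*^2=O_p(\sqrt h)$ by \eqref{eq:op}.

As $|M\eps|=O_p(1)$, we will have $\eps^TMe=o_p(1)$ once we show that
\begin{equation}\label{eq:dense}
\eps^TM\Delta(k)=o_p(1)\quad\text{for every fixed }k\in L_2(P\otimes P_L).
\end{equation}
The left side is linear in $k$, and $\EE|\eps^TM\Delta(k)|\lesssim\|k\|$ by
\eqref{eq:noise} and Cauchy--Schwarz. So it suffices to prove \eqref{eq:dense}
for $k(z,l')=u(z)v(l')$ with $u$ and $v$ bounded, since these functions span a
dense subspace. For such $k$,
\[
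\Delta_i(k)=u(Z_i)\,(\PP_n-P)v+O(1/n),\qquad (\PP_n-P)v=O_p(n^{-1/2}).
\]
Write $u(Z_i)=x_i+y_i$ with $x_i=\EA u(Z_i)$. By \eqref{eq:op} and
\eqref{eq:noise},
\[
\EA(\eps^TMx)^2\lesssim|Mx|^2\lesssim nh,\qquad
|\eps^TMy|\lesssim\|\eps\|_*\|y\|_*=O_p(h^{-1/2}).
\]
Thus $\eps^TM\Delta(k)=O_p(\sqrt h+(nh)^{-1/2}+n^{-1/2})=o_p(1)$.

\bigskip\noindent\textbf{Step 4 ($\psi$).}
By \eqref{eq:product}, $|\psi|=O_p(\sqrt n\,r_ns_n)$. So
$\|\psi\|_*^2=O_p(n\sqrt h\,r_n^2s_n^2)=o_p(1)$ by \eqref{eq:op} and E(A).4.
Together with \eqref{eq:decomp} and Steps~1--3, this proves \eqref{eq:main}.

The first bound in \eqref{eq:R} follows from $|R_n|\le2|M\eps|\,|\psi|$. For
the second, fix $\lambda\ge1$. Let $\mc H_\lambda$ be the set of
$\eta\in\mc F_\pi\times\mc F_\mu$ with $\sup_a\|\pi-\pi_0\|_a\le\lambda r_n$
and $\sup_a\|\mu-\mu_0\|_a\le\lambda s_n$. Given the treatments, the variables
$g_i(\eta)=\eps_i\sum_jM_{ij}\psi_\eta(A_j)$ are independent and centered. By
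\eqref{eq:product}, \eqref{eq:rows} and Jensen's inequality, they satisfy the
conditions of Lemma~\ref{lem:max} on $\mc H_\lambda$ with
\[
G_i=C\lambda^2\sqrt h\,|\eps_i|,\qquad
Q_i\propto\sum_j|M_{ij}|\,P_L\otimes\delta_{A_j},\qquad
(\kappa_1,\kappa_2,\delta)=(s_n,r_n,r_ns_n),
\]
where $Q_i$ is arbitrary if row $i$ vanishes. Hence
$\sup_{\mc H_\lambda}|\sum_ig_i(\eta)|
=O_p(\sqrt{nh}\,[s_nJ_\pi(r_n)+r_nJ_\mu(s_n)])$. Finally,
$R_n=2\sum_ig_i(\wh\eta)$, and $\limsup_nP(\wh\eta\notin\mc H_\lambda)\to0$ as
$\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corrected}]
The Marcinkiewicz--Zygmund law states that $(\PP_n-P)g=o(n^{1/p-1})$ almost
surely if $P|g|^p<\infty$ and $1\le p<2$. Applied to the variables
$q(A_i)\eps_i^2$ with $p=10/9$, it gives
$B_n-b_{0h}=o(h^{-1/2}n^{-1/10})=o(1)$. It remains to check that $R_n=o_p(1)$.

In case (a), concavity and \eqref{eq:holder} give
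\[
s_nJ_\pi(r_n)+r_nJ_\mu(s_n)\le J_\pi(r_ns_n)+J_\mu(r_ns_n)
=o\big((n^{-9/20})^{8/9}\big)=o(n^{-2/5}),
\]
while $\sqrt{nh}\asymp n^{2/5}$. Case (b) is immediate from \eqref{eq:R}. In
case (c), say $s_n=n^{-1/2}$. Then $J_\mu(s_n)\lesssim\sqrt{(\log n)/n}$, and
\eqref{eq:R} gives $R_n=O_p(\sqrt{h\log n})$. In case (d), the second moment of
$R_n$ given $\wh\eta$ and the treatments is at most
$C|M\psi|^2=O_p(nh\,r_n^2s_n^2)=o_p(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
In all three examples $A$ is uniform on $[0,1]$, $L$ is a uniform sign, $Y$ is
symmetric with finite positive variance, and the three are independent. We take
$Y^a=Y$, $w=1$, $h=n^{-1/5}$ and the Epanechnikov kernel. Then
$\pi_0=\varpi_0=1$ and $\mu_0=\theta_0=0$. So $H_0$ and Assumptions I, D,
E(A).1 and E(A).3 hold. The limits $\bar\eta$ below are smooth in $a$, so the
further conditions in Remark~\ref{rem:assumptions} hold too.

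\bigskip\noindent\textbf{Step 1 (the estimator for (i) and (ii)).}
Let $Y$ be a uniform sign and put $\phi(a)=a-1/2$. Take the misspecified
conditional density $\wh\pi=\bar\pi=1+l\phi(a)\in[1/2,3/2]$, with
$\mc F_\pi=\{\bar\pi\}$, and take $\bar\mu=0$. Then
$\eps_i=Y_i/\bar\pi(A_i|L_i)$ can be computed from the data. If
$\mu(l,a)=\{l+\phi(a)\}g(a)$, then $\mu/\bar\pi=lg(a)$, so \eqref{eq:bias}
gives $\psi_{(\bar\pi,\mu)}=\phi g$.

Fix $\alpha>9/20$ and $0<\beta\le1/5$. Partition $[3/4,7/8]$ into
$N=\lceil n^\beta\rceil$ equal intervals $I_k$, and let $v_k\in\RR^n$ have
entries $\phi(A_i)\one\{A_i\in I_k\}$. With $\operatorname{sign}(0)=1$, define
\[
\wh\mu(l,a)=\{l+\phi(a)\}\,n^{-\alpha}\sum_{k=1}^N
\operatorname{sign}(\eps^TMv_k)\,\one\{a\in I_k\}.
\]
Then
\[
R_n=2n^{-\alpha}S,\qquad S=\sum_k|\eps^TMv_k| .
\]
Since $\|\wh\mu\|_\infty\le2n^{-\alpha}$, E(A).2 and E(A).4 hold with $r_n=1$
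and $s_n=n^{-\alpha}$.

Let $\mc F_\mu$ consist of $0$ and, for every $n$, the
$2^{\lceil n^\beta\rceil}$ functions given by all choices of signs. This class
does not depend on $n$ and has the constant envelope $2$. The functions with
$n\ge(2/t)^{1/\alpha}$ are uniformly within $t$ of $0$. Counting the others
gives $\log N(t,\mc F_\mu,\|\cdot\|_\infty)\lesssim t^{-\beta/\alpha}$. So
E(B)$_m$ holds, in our normalization and the original one, whenever
$m\beta<2\alpha$.

\bigskip\noindent\textbf{Step 2 (a lower bound for $R_n$).}
Work on $\Omega_n$ with $n$ large. Since $Nh\le2$, each $I_k$ contains
$n_k\asymp n/N$ treatments, and their indices are interior. By Cauchy--Schwarz,
\[
\sum_{A_i,A_j\in I_k}K^{(2)}\Big(\frac{A_i-A_j}h\Big)
=\frac1h\int\Big\{\sum_{A_i\in I_k}K\Big(\frac{A_i-a}h\Big)\Big\}^2da
\ge\frac{hn_k^2}{1/(8N)+2h}\ge\frac{Nhn_k^2}5 .
\]
As $1/4\le\phi\le1$ on $I_k$ and $N\to\infty$, \eqref{eq:entries} yields
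\[
v_k^TMv_k\ge\frac{hn_k^2}{n\sqrt h}\Big(\frac N{80}-C\Big)
\gtrsim\frac{n\sqrt h}N,
\qquad\text{so}\qquad
|Mv_k|\ge\frac{v_k^TMv_k}{|v_k|}\gtrsim\sqrt{\frac{nh}N}.
\]
Now condition on all the pairs $(L_i,A_i)$. Khintchine's inequality,
$\EE|\sum_iY_ix_i|\ge|x|/\sqrt3$, shows that the conditional mean of $S$ is at
least a constant times $\sqrt{nhN}$. Changing one $Y_i$ changes $S$ by at most
$4\sum_j|M_{ij}|\lesssim\sqrt h$, so the conditional variance is $O(nh)$ by the
Efron--Stein inequality. By Chebyshev's inequality there is $c>0$ such that
\begin{equation}\label{eq:lower}
P\big(R_n\ge c\,n^{2/5+\beta/2-\alpha}\big)\to1 .
\end{equation}

\bigskip\noindent\textbf{Step 3 (conclusions).}
Suppose $3\beta<2\alpha$. Then Theorem~\ref{thm:main} applies, and
$B_n-b_{0h}=o_p(1)$ because $Y$ is bounded. Hence
$T_n-b_{0h}-R_n\to_dN(0,V)$, with $V>0$.

For (i), take $\alpha=9/20+\kappa$ and $\beta=1/10+4\kappa$ with
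$0<\kappa\le1/40$. Since $m<9$, we have $m\beta<2\alpha$ for small $\kappa$.
The exponent in \eqref{eq:lower} equals $\kappa$, so $T_n-b_{0h}\to_p+\infty$.

For (ii), take $\alpha=1/2$ and $\beta=1/5$. The exponent is zero, so
\[
\limsup_nP(T_n\le b_{0h})\le P\{N(0,V)\le-c\}<1/2,
\]
and \eqref{eq:claim} fails.

For (iii), choose $p\in(\nu/2,10/9)$, let $P(Y^2>y)=y^{-p}$ for $y\ge1$, and
take $\wh\eta=\bar\eta=(1,0)$. Then $\EE|Y|^\nu<\infty$, the assumptions on the
estimators hold trivially, $R_n=0$, and
\[
B_n-b_{0h}=K^{(2)}(0)\,n^{1/p-9/10}\cdot n^{-1/p}\sum_i(Y_i^2-\EE Y^2).
\]
The normalized sum converges in law to a stable distribution of index $p$,
which has no atoms \citep[Section~XVII.5]{Feller}. Since $1/p>9/10$, we get
$|B_n-b_{0h}|\to_p\infty$. Theorem~\ref{thm:main} then gives
$|T_n-b_{0h}|\to_p\infty$.
\end{proof}

\end{document}
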